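\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\op}{\mathrm{op}}

\title{Sample-Optimal Linear Separation Needs Nearly Quadratic Memory\\
at Small Margins and Small Test Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-pass algorithms that learn a linear classifier from independent, separable examples in $\R^d$ and keep only $M$ bits between examples. To reach test error $\eps$, the minimum-norm interpolator needs $O(d/\eps)$ examples, while the perceptron, which stores one vector, needs $O(1/(\gamma^2\eps))$ at margin $\gamma$. We prove that acceleration cannot close this gap without nearly quadratic memory. Let $\Gamma=\min\{(d^2/M)^{1/3},\,d^{1/4},\,(\gamma^2d)^{-1/5}\}$. If $\eps\le d^{-6}$ and $\Gamma$ exceeds a constant times $\sqrt{\log d}$, then every algorithm that outputs a linear classifier needs $\Omega(d\,\Gamma/(\eps\sqrt{\log d}))$ examples in the worst case. This holds for all $\ell_p$-margins with $p\in[1,2]$, and with unlimited computation. For Euclidean margins and such test errors, the bound locates both thresholds: a polynomial loss appears once the margin is polynomially below $d^{-1/2}$ and the memory is polynomially below $d^2$. It also shows that accurate explicit regularization has a polynomial cost on data for which the perceptron is a sample-optimal classifier.
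\end{abstract}

\section{Introduction}

Stochastic gradient methods are used on large problems because they read one example at a time and store little more than the current predictor. In the interpolation regime, where some predictor fits every example, their natural competitor is explicit regularization: store the data and compute the interpolator of smallest norm.

\citet{raj2020} brought the two approaches together. They solve the minimum-norm problem by randomized dual coordinate ascent, whose steps resemble stochastic mirror descent, and they obtain accelerated $\ell_p$-perceptrons. Their guarantees concern a stored training set. Their experiments also show gains in test error, and they ask what can be proved in the population regime.

In that regime the labels can be absorbed into the inputs, and the problem becomes
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}\ \tfrac12\|\theta\|_p^2
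\quad\text{such that}\quad x^\top\theta\ge1\ \text{ for $P$-almost all }x .
\end{equation}
For $p=2$, solving Eq.~\eqref{eq:problem} on $T$ examples gives expected test error at most $d/T$, whatever the margin~$\gamma$. The perceptron guarantees $O(1/(\gamma^2T))$, which is worse when $\gamma\ll d^{-1/2}$. The best one could hope for is a method with the memory of the perceptron and the test error of the minimum-norm interpolator. Does such a method exist?

We show that it does not. Our contributions concern one-pass algorithms that output a linear classifier, and target errors $\eps\le d^{-6}$.
\begin{itemize}
\item[(a)] We prove that a margin polynomially below $d^{-1/2}$ and a memory polynomially below $d^2$ force polynomially more than $d/\eps$ examples, for every $\ell_p$-margin with $p\in[1,2]$ (Theorem~\ref{thm:main}). For instance, with $d^{5/4}$ bits and margin $d^{-9/8}$, one needs $\Omega(d^{5/4}/(\eps\sqrt{\log d}))$ examples.
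\item[(b)] For $p=2$, both thresholds are sharp. If either is exceeded, a classical algorithm is sample-optimal up to a logarithm (Corollary~\ref{cor:threshold}).
\item[(c)] We deduce lower bounds on learning curves and on the number of mistakes over independent streams of length at least $d^8$ (Corollary~\ref{cor:mistakes}).
\item[(d)] We show that, for $p=2$, solving Eq.~\eqref{eq:problem} to relative accuracy $\beta$ at margin $\gamma$ obeys the same lower bound as classification at margin $4\gamma\sqrt\beta$ (Corollary~\ref{cor:explicit}).
\end{itemize}
We do not determine the exact sample complexity in the hard region. In particular, the results leave room for gains over the plain perceptron.

\subsection{Related work}

\paragraph{Perceptrons and cutting planes.}
The mistake bound of the perceptron is due to \citet{novikoff1962}, and its $\ell_p$ versions to \citet{grove2001}. Cutting-plane learners depend only logarithmically on the margin \citep{maass1994}, but they store at least $d^2$ bits. Without a memory constraint, the sample complexity has order $\min\{d,\gamma^{-2}\}/\eps$; the lower bound is the argument of \citet{ehrenfeucht1989}.

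\paragraph{Memory and samples.}
\citet{raz2016} proved that learning parities with small memory takes exponentially many examples. Much less is known over the reals. For noiseless Gaussian regression to accuracy $\eps$ with subquadratic memory, \citet{sharan2019} proved a lower bound of order $d\log\log(1/\eps)$, since improved to $d\log(1/\eps)$ \citep{openai2026}. They also conjectured that ill-conditioning forces a polynomial loss. Our theorem is a statement of this kind for linear inequalities; it does not settle their conjecture on regression.

The closest work on linear separation is that of \citet{dagan2019}. They show that quadratic memory is needed to approximately separate a finite data set that is read once, so their learner cannot compensate by drawing more examples. The memory bounds of \citet{brown2022} hold for independent examples, but do not exceed the number of parameters in the natural parametrization of the model. To our knowledge, no polynomial loss was known for learning halfspaces from independent examples with polynomially more than $d$ bits.

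\paragraph{Memory and oracle queries.}
Following a question of \citet{woodworth2019}, trade-offs have been proved for first-order and separation oracles \citep{marsden2022,blanchard2023,chen2023,blanchard2024,menart2026,yu2026}. From \citet{marsden2022} we borrow the idea of making the algorithm read a large random matrix again at each step along a hidden chain. Such chains go back to \citet{nemirovski1983}; see also \citet{woodworth2016}. These proofs rely on an oracle that withholds a constraint until the right query is made. An independent stream cannot do this: it shows every constraint from the start, and the learner may apply any function to it.

\paragraph{Hiding rare observations.}
We replace the oracle by a background distribution among whose examples the important constraints are hard to recognize. This is related to the needle problem in data streams \citep{andoni2008}, and Lemma~\ref{lem:forget} is the usual information bound for the index problem. Our use of Gaussian isoperimetry resembles its use in round elimination by \citet{brody2010}.

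\section{Learning Algorithms for Streaming Data}

We work in the following model.
\begin{itemize}
\item \emph{Data.} The examples $x_1,\dots,x_T\in\R^d$ are independent with law $P$. The test error is $\err_P(\theta)=P(x^\top\theta\le0)$. Lower bounds carry over to labeled data, because a learner can turn $x$ into $(yx,y)$ with a random sign $y$.
\item \emph{Interpolation regime.} Let $p\in[1,2]$ and $1/p+1/q=1$. We say that $P$ has \emph{$\ell_p$-margin $\gamma$} if there is $\theta_P$ with $\|\theta_P\|_p=1$ such that $\|x\|_q\le1$ and $x^\top\theta_P\ge\gamma$ almost surely.
\item \emph{Memory.} An \emph{$M$-bit learner} has states $S_t=\phi_t(S_{t-1},x_t,\omega)\in\{0,1\}^M$, starting from a fixed $S_0$, and outputs $\hat\theta=\phi(S_T,\omega)\in\R^d$. The maps are arbitrary measurable functions. The random seed $\omega$ is independent of the data and is not charged to the memory.
\end{itemize}
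The model covers momentum, preconditioning, sketching and dual methods, provided that everything they retain, including stored examples and dual variables, fits in $M$ bits. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $c,C,c_1,\dots$ are positive absolute constants.

\subsection{Baselines: perceptron, cutting planes and minimum norm}

The following facts are classical. Appendix~\ref{app:baselines} gives short proofs that account for rounding.

\begin{proposition}\label{prop:baselines}
Let $P$ have $\ell_2$-margin $\gamma\in(0,1]$.
\begin{itemize}
\item[(i)] A perceptron with $O(d\log(2/\gamma))$ bits has expected test error at most $16/(\gamma^2T)$.
\item[(ii)] A cutting-plane learner with $O(d^2\log^2(2/\gamma))$ bits has expected test error at most $3d\log(8/\gamma)/T$.
\item[(iii)] The vector $\hat\theta$ of minimum norm such that $x_t^\top\hat\theta\ge1$ for all $t\le T$ satisfies $\E\,P(x^\top\hat\theta<1)\le d/(T+1)$.
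\end{itemize}
Conversely, if $\min\{d,\gamma^{-2}\}\ge C$ and $\eps\le1/8$, then any learner that has error at most $\eps$ with probability at least $1/2$ on all such $P$ uses $\Omega(\min\{d,\gamma^{-2}\}/\eps)$ examples.
\end{proposition}

\subsection{A chain of hidden constraints}\label{sec:chain}

Fix integers $m\ge2$, $L\ge8$ and $M\ge1$ such that
\begin{equation}\label{eq:condition}
10^8\,L^3\,(M+Lm\log m)\log m\le m^2 .
\end{equation}
This forces $m\ge10^{11}$ and $L^4\log^2m\le m$. Below, $o(1)$ refers to $m\to\infty$, uniformly in $L$, $M$ and the learner. Set
\[
\delta=\frac1{4L},\qquad \tau=\frac1{8\sqrt L},\qquad
\sigma=\frac1{1200\,L^{3/2}\sqrt{\log m}},\qquad \Lambda=\frac{48}\sigma,\qquad N=m^6 .
\]
Eq.~\eqref{eq:condition} gives
\begin{equation}\label{eq:sigma}
m^2\sigma^2\ge64\,(M+Lm\log m),\qquad\text{and in particular}\quad m\sigma^2\ge1 .
\end{equation}

The \emph{secret} is $\cS=(G,D,v_1,\dots,v_{L+1})$. The matrices $G,D\in\R^{m\times m}$ have $\cN(0,1/m)$ entries, and the vectors $v_j$ are uniform on $\cV=\{\pm m^{-1/2}\}^m$, all independently. We work in $\R^{3m+1}$ and write predictors as $\theta=(\theta_0,a,b,h)$ with $a,b,h\in\R^m$.

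Given the secret, $P_\cS$ is the mixture in the table below. For each example, $u,\xi,\zeta,\zeta'\sim\cN(0,I_m)$, $g\sim\cN(0,I_m/m)$ and $v'$ uniform on $\cV$ are drawn afresh and independently.
\begin{center}
\begin{tabular}{lll}
\toprule
Type & Example $x$ & Probability\\
\midrule
start & $(-1,\ v_1,\ 0,\ 0)$ & $1/N$\\
equation & $(\tau,\ u,\ -Gu-\Lambda D\xi,\ \Lambda\xi)$ & $1/N$\\
link $j$, for $1\le j\le L$ & $(\delta,\ v_{j+1}+\sigma\zeta,\ -Gv_j+\sigma\zeta',\ 0)$ & $1/N$ each\\
background & $(\delta,\ v'+\sigma\zeta,\ -g+\sigma\zeta',\ 0)$ & $1-(L+2)/N$\\
\bottomrule
\end{tabular}
\end{center}
The background law $Q$ does not depend on the secret. We call the other types \emph{rare}.

The idea is as follows. To recognize link $j$, and so learn $v_{j+1}$, a learner needs a vector correlated with $Gv_j$. It cannot store enough of $G$ to compute one at once. It must go back to the equation examples, where $\Lambda D\xi$ masks $G$ until about $m$ of them have been seen. This happens $L$ times.

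The first lemma shows that the problem is feasible with a polynomial margin. Let $V\in\R^{m\times(L+1)}$ have columns $v_j$. Call the secret \emph{regular} if $\|G\|_\op,\|D\|_\op\le3$, $\|V\|_\op\le2$, and the smallest singular value satisfies $s_{\min}(GV)\ge1/2$.

\begin{lemma}\label{lem:margin}
The secret is regular with probability $1-o(1)$. For each regular secret there is $\theta^\circ\ne0$ such that
\begin{equation}\label{eq:margin}
x^\top\theta^\circ\ge\gamma_L\|x\|\,\|\theta^\circ\|,\qquad\text{where}\quad
\gamma_L=\frac{c_1}{L^{5/2}\sqrt{m\log m}},
\end{equation}
holds with $P_\cS$-probability at least $1-2m^{-11}$. It also holds for $x=e_0=(1,0,0,0)$.
\end{lemma}

The proof is in Appendix~\ref{app:margin}. The second lemma shows that an accurate classifier has to follow the whole chain.

\begin{lemma}\label{lem:chain}
If the secret is regular and $\err_{P_\cS}(\theta)<1/(8N)$, then $v_j^\top a>0$ for all $j\le L+1$.
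\end{lemma}
\begin{proof}
The error on each rare type is below $1/8$. Let $r=a-G^\top b$. On an equation example, $x^\top\theta$ is Gaussian with mean $\tau\theta_0$ and variance $\|r\|^2+\Lambda^2\|h-D^\top b\|^2$. Since $\P(\cN(0,1)\le-1)>1/8$, we get $\tau\theta_0>\|r\|$. We may thus rescale so that $\theta_0=1$.

The start example gives $v_1^\top a>1$. On link $j$, the variable $x^\top\theta$ is Gaussian, so its mean must be positive:
\[
\delta+v_{j+1}^\top a-v_j^\top(a-r)>0 .
\]
Summing these inequalities yields
\[
v_{j+1}^\top a>1-L\delta-\sum_{i\le j}v_i^\top r\ \ge\ 1-L\delta-\sqrt L\,\|V\|_\op\,\tau\ \ge\ \tfrac12 . \qedhere
\]
\end{proof}

\subsection{From memory constraints to unnoticed examples}

Consider a learner with a fixed seed, and a block of $B$ consecutive times that it enters in state $w$. Let $K_w$ be the law of its state after the block when all examples are drawn from $Q$. Let $K_w^x$ be the same law when the example at a uniformly random position is replaced by $x$. The total variation distance
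\[
\Delta_w(x)=\mathrm{TV}(K_w^x,K_w)\in[0,1]
\]
measures how much the learner notices $x$. On average over the background, it is small.

\begin{lemma}\label{lem:forget}
For every state $w$, we have $\int\Delta_w(x)^2\,dQ(x)\le M/B$.
\end{lemma}
\begin{proof}
Let $X_1,\dots,X_B$ be independent with law $Q$, let $S$ be the resulting state, and let $J$ be an independent uniform position. The law of $S$ given $X_J=x$ is $K_w^x$. Writing $I$ for mutual information, Pinsker's inequality and independence give
\[
2\int\Delta_w^2\,dQ\le I(X_J;S)\le I(X_J;S\mid J)=\frac1B\sum_{i=1}^BI(X_i;S)\le\frac{I(X_1,\dots,X_B;S)}B\le\frac{M\log2}B . \qedhere
\]
\end{proof}

The next lemma shows that a test which ignores the background also ignores a link, for all but an extremely small set of matrices. The test may depend on the vector $v$ from which the link starts.

\begin{lemma}\label{lem:blowup}
Let $\eta>0$, and let $f(v,x)\in[0,1]$ satisfy $\int f(v,x)^2\,dQ(x)\le\eta^2$ for every $v\in\cV$. For $A\in\R^{m\times m}$, define
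\[
\Psi_f(A)=\E\,f\big(v,\ (\delta,\ v'+\sigma\zeta,\ -Av+\sigma\zeta',\ 0)\big),
\]
where $v,v'$ are uniform on $\cV$ and $\zeta,\zeta'\sim\cN(0,I_m)$, all independent. If $A$ has independent $\cN(0,1/m)$ entries, then
\[
\P\big(\Psi_f(A)>2\eta\big)\le e^{-m^2\sigma^2/8}.
\]
\end{lemma}
\begin{proof}
For each $v\in\cV$ we have $Av\sim\cN(0,I_m/m)$, so $\E\,\Psi_{f^2}(A)\le\eta^2$. Hence the set $\mathcal A=\{\Psi_{f^2}\le2\eta^2\}$ has probability at least $1/2$.

By Gaussian isoperimetry \citep{ledoux2001}, a standard Gaussian vector lies at distance at least $t$ from a set of measure at least $1/2$ with probability at most $e^{-t^2/2}$. We apply this to $\sqrt mA$ with $t=m\sigma/2$. Except with probability $e^{-m^2\sigma^2/8}$, there is $A'\in\mathcal A$ such that $E=A-A'$ satisfies $\|E\|_F^2\le m\sigma^2/4$.

The likelihood ratio of $\cN(-Av,\sigma^2I)$ to $\cN(-A'v,\sigma^2I)$ has second moment $\exp(\|Ev\|^2/\sigma^2)$. By the Cauchy--Schwarz inequality,
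\[
\Psi_f(A)^2\le\Psi_{f^2}(A')\ \E_v\,e^{\|Ev\|^2/\sigma^2}.
\]
Let $\chi\sim\cN(0,I_m)$. Using $\E_ve^{z^\top v}\le e^{\|z\|^2/(2m)}$, we obtain
\[
\E_v\,e^{\|Ev\|^2/\sigma^2}=\E_\chi\E_v\,e^{\sqrt2\,\chi^\top Ev/\sigma}
\le\E_\chi\,e^{\|E^\top\chi\|^2/(m\sigma^2)}
\le\Big(1-\frac{2\|E\|_F^2}{m\sigma^2}\Big)^{-1/2}\le\sqrt2 .
\]
Therefore $\Psi_f(A)^2\le2\sqrt2\,\eta^2\le4\eta^2$.
\end{proof}

By Eq.~\eqref{eq:sigma}, this probability is small enough for a union bound over all $2^M$ states. This is the step where the comparison between $M$ and $m^2$ is essential. It leads to our main technical result.

\begin{proposition}\label{prop:main}
Assume Eq.~\eqref{eq:condition}. Draw the secret at random, and run any $M$-bit learner on at most $mLN/17$ independent examples from $P_\cS$. Then
\[
\P\Big(\err_{P_\cS}(\hat\theta)<\frac1{8N}\Big)\le\frac1{16}+o(1).
\]
\end{proposition}

The proof is in Appendix~\ref{app:main}. We cut the stream into phases with about $m/4$ equation examples each. In phase $k$, we replace every link $j\ge k$ by a background example, and we show that the learner cannot tell. The modified stream is independent of the second half of the chain, so Lemma~\ref{lem:chain} rules out an accurate output.

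\section{$\ell_p$-perceptrons}

For $d\ge2$, $M\ge1$ and $\gamma\in(0,1]$, let
\[
\Gamma(d,M,\gamma)=\min\Big\{\Big(\frac{d^2}M\Big)^{1/3},\ d^{1/4},\ \Big(\frac1{\gamma^2d}\Big)^{1/5}\Big\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Let $p\in[1,2]$ and $0<\eps\le d^{-6}$, and assume that $\Gamma=\Gamma(d,M,\gamma)\ge C\sqrt{\log d}$. For every $M$-bit learner that uses
\[
T\le\frac{c\,d\,\Gamma}{\eps\sqrt{\log d}}
\]
examples, there is a distribution $P$ on $\R^d$ with $\ell_p$-margin $\gamma$ such that $\P(\err_P(\hat\theta)\le\eps)\le1/10$.
\end{theorem}

We derive the theorem from Proposition~\ref{prop:main} in Appendix~\ref{app:theorem}. A random rotation turns the Euclidean margin into an $\ell_p$-margin, and uninformative examples are added to reach the given $\eps$. The constants do not depend on $p$, so the sparse perceptron with $p=1+1/\log d$ is covered.

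\paragraph{When is memory needed?}
Let $T_M$ be the least number of examples with which some $M$-bit learner has error at most $\eps$, with probability at least $1/2$, on every distribution with $\ell_2$-margin $\gamma$. Let $T_\infty$ be the same quantity without a memory constraint.

\begin{corollary}\label{cor:threshold}
Fix $\alpha>0$ and $\mu>1$. Let $\gamma=d^{-\alpha}$, $M=\lceil d^\mu\rceil$ and $0<\eps\le d^{-6}$, with $d\to\infty$.
\begin{itemize}
\item[(i)] If $\alpha\le1/2$ or $\mu>2$, then $T_M/T_\infty=O(\log d)$.
\item[(ii)] If $\alpha>1/2$ and $\mu<2$, then $T_M/T_\infty=\Omega(d^\kappa/\sqrt{\log d})$, where $\kappa=\min\{\frac{2-\mu}3,\frac14,\frac{2\alpha-1}5\}>0$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), apply Markov's inequality to Proposition~\ref{prop:baselines}(i) if $\alpha\le1/2$, and to Proposition~\ref{prop:baselines}(ii) otherwise. Then compare with the lower bound in the same proposition. For (ii), combine Theorem~\ref{thm:main} with $T_\infty\le2d/\eps$, which follows from Proposition~\ref{prop:baselines}(iii).
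\end{proof}

\paragraph{Mistake bound.}
An \emph{online} $M$-bit learner computes a predictor $\theta_t$ from $(t,S_{t-1},\omega)$, and makes a mistake if $x_t^\top\theta_t\le0$.

\begin{corollary}\label{cor:mistakes}
Let $p\in[1,2]$, $T\ge d^8$ and $\Gamma=\Gamma(d,M,\gamma)\ge C\sqrt{\log d}$. In the worst case over distributions with $\ell_p$-margin $\gamma$, every $M$-bit learner has expected test error $\Omega(d\,\Gamma/(T\sqrt{\log d}))$ after $T$ examples, and every online $M$-bit learner makes $\Omega(d\,\Gamma/\sqrt{\log d})$ mistakes in expectation.
\end{corollary}
\begin{proof}
We may assume $c\le1$. Apply Theorem~\ref{thm:main} with $\eps=c\,d\,\Gamma/(T\sqrt{\log d})\le d^{-6}$. For the second claim, output the predictor at a uniformly random time. Its expected error is the expected number of mistakes divided by $T$.
\end{proof}

\paragraph{The cost of explicit regularization.}
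Let $p=2$, and let $\theta^\star$ solve Eq.~\eqref{eq:problem}. We call $\hat\theta$ a \emph{$(\beta,\eps)$-solution} if $\|\hat\theta\|^2\le(1+\beta)\|\theta^\star\|^2$ and $P(x^\top\hat\theta<1)\le\eps$.

\begin{corollary}\label{cor:explicit}
Let $0<\gamma\le1/4$, $0<\beta\le1$ and $0<\eps\le d^{-6}$, and assume that $\Gamma'=\Gamma(d,M,4\gamma\sqrt\beta)\ge C\sqrt{\log d}$. Suppose that an $M$-bit learner returns a $(\beta,\eps)$-solution, with probability at least $1/2$, on every distribution on $\R^{d+1}$ with $\ell_2$-margin $\gamma$. Then it uses more than $c\,d\,\Gamma'/(\eps\sqrt{\log d})$ examples.
\end{corollary}
\begin{proof}
Let $P$ on $\R^d$ have $\ell_2$-margin $4\gamma\sqrt\beta$, and feed the learner the examples $x'=(\gamma,x/2)$, which have norm at most $1$. The unit vector proportional to $(1,2\sqrt\beta\,\theta_P)$ has margin at least $\gamma\sqrt{1+4\beta}$ on them. Hence a $(\beta,\eps)$-solution $\hat\theta=(\hat\theta_0,\hat\theta_1)\in\R\times\R^d$ satisfies
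\[
\gamma^2\|\hat\theta\|^2\le\frac{1+\beta}{1+4\beta}<1 .
\]
Thus $\gamma\hat\theta_0<1$, and $x'^\top\hat\theta\ge1$ implies $x^\top\hat\theta_1>0$. So $\err_P(\hat\theta_1)\le\eps$, and Theorem~\ref{thm:main} applies.
\end{proof}

For example, take $\gamma=d^{-1/2}$, $M=\lfloor d^{5/4}\rfloor$ and $\eps\le d^{-6}$. The perceptron then classifies with the optimal $O(d/\eps)$ examples. With unlimited memory, the same number gives a $(0,\eps)$-solution. With $M$ bits, however, a $(\beta,\eps)$-solution needs $\Omega(d\,\beta^{-1/5}/(\eps\sqrt{\log d}))$ examples, for large $d$ and $d^{-5/4}\le\beta\le(\log d)^{-3}$.

\section{Conclusion}

We have shown that, at small test errors and margins polynomially below $d^{-1/2}$, no one-pass linear learner with $d^{2-\Omega(1)}$ bits matches the worst-case test error of the minimum-norm interpolator. This limits what any acceleration of the perceptron can achieve in the population regime.

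The proof leaves three questions open. (1) What are the exact exponents in $\Gamma$, and does the loss keep growing as the margin shrinks? (2) Does a polynomial loss persist at constant test error? We did not optimize the exponent in $\eps\le d^{-6}$, but our argument needs the links to be polynomially rare. (3) Is there a similar bound for least-squares regression, or for learners that may output nonlinear classifiers?

\appendix

\section{Unnoticed Links: Proof of Proposition~\ref{prop:main}}\label{app:main}

We use the following bound of \citet{davidson2001}. For an $m\times s$ standard Gaussian matrix with $s\le m$, each of the events $s_{\max}>\sqrt m+\sqrt s+t$ and $s_{\min}<\sqrt m-\sqrt s-t$ has probability at most $e^{-t^2/2}$.

\subsection{Blocks, phases and the censored stream}

It is enough to treat a fixed seed. Set
\[
B=\Big\lfloor\frac{m^5}{L^3\log m}\Big\rfloor,\qquad s=\lfloor m/4\rfloor,\qquad\eta=m^{-3/2}.
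\]
Eq.~\eqref{eq:condition} gives $M/B\le\eta^2$. Let $T_0$ be the largest multiple of $B$ that is at most $mLN/16$. Then $T_0\ge mLN/17$. Since a learner can ignore examples, we may assume that it reads exactly $T_0$ of them. We split the stream into blocks of length $B$.

The \emph{schedule} lists the rare types that occur in each block, with multiplicity but without their positions. It is independent of the secret. We call it \emph{regular} if no block contains two rare examples, and no rare type occurs more than $sL/2$ times in total.

The first condition fails with probability at most
\[
\frac{T_0}B\cdot\frac{B^2}2\cdot\Big(\frac{2L}N\Big)^2\le\frac{mL^3B}{8N}\le\frac1{8\log m}.
\]
The count of each rare type is binomial with mean at most $mL/16$, whereas $sL/2\ge mL/10$. By Chebyshev's inequality and a union bound over the $L+2$ types, the second condition fails with probability $O(1/m)$.

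From now on we condition on a regular schedule. The positions of the rare examples within their blocks are then independent and uniform.

A block belongs to \emph{phase} $1+\lfloor n/s\rfloor$, where $n$ is the number of equation examples in earlier blocks. Each phase contains at most $s$ equation examples, and there are at most $L/2+1$ phases. An occurrence of link $j$ in phase $k$ is \emph{early} if $j\ge k$. The \emph{censored stream} is obtained by replacing each early link with a fresh background example. By construction:
\begin{equation}\label{eq:dependence}
\text{phases $1,\dots,k$ of the censored stream are generated without using $v_{k+1},\dots,v_{L+1}$.}
\end{equation}

\subsection{A single early link}

\begin{lemma}\label{lem:early}
Consider a block of phase $k$ whose scheduled rare example is link $j\ge k$. Let $S$ be the state in which the learner enters this block on the censored stream. Let $X$ be a fresh example of type link $j$, drawn with the same secret. Then
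\[
\E\,\Delta_S(X)\le2\eta+4e^{-m/32}.
\]
\end{lemma}

\begin{proof}
Let $S^-$ be the state at the beginning of phase $k$.

\emph{Step 1: what the phase reveals about $G$.}
Let $U,\Xi\in\R^{m\times s}$ collect the vectors $u$ and $\xi$ of the equation examples of phase $k$, padded with independent Gaussian columns if necessary. These examples are functions of $U$, $\Xi$ and
\[
Y=GU+\Lambda D\Xi .
\]
Each link $i<k$ occurs at most $m^2$ times. Draw $m^2$ noise vectors $\zeta'_{i,1},\dots,\zeta'_{i,m^2}$ for its occurrences in phase $k$, and let $\bar\zeta'_i$ be their mean. Then
\[
-Gv_i+\sigma\zeta'_{i,r}=-y_i+\sigma(\zeta'_{i,r}-\bar\zeta'_i),\qquad\text{where}\quad y_i=Gv_i-\sigma\bar\zeta'_i .
\]
The residuals $\zeta'_{i,r}-\bar\zeta'_i$ are independent of $\bar\zeta'_i$.

Put $W=(Y,y_1,\dots,y_{k-1})$. Let $Z$ collect $v_1,\dots,v_{j-1}$, $U$, $\Xi$, the residuals, and the remaining randomness of phase $k$ in the censored stream: the positions, the background examples and the noise vectors $\zeta$. Then $Z$ is independent of $(G,D,\bar\zeta'_1,\dots,\bar\zeta'_{k-1})$. Since $j\ge k$, we can write
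\[
S=F(S^-,Z,W,v_j)
\]
for a deterministic function $F$.

Apply Eq.~\eqref{eq:dependence} to the first $k-1$ phases. It shows that $v_j$, $v_{j+1}$ and the noise vectors of $X$ are jointly independent of $(G,S^-,Z,W)$. For a state $w$, define $f_{w,Z,W}(v,x)=\Delta_{F(w,Z,W,v)}(x)$. With the notation of Lemma~\ref{lem:blowup},
\[
\E\big[\Delta_S(X)\mid G,S^-,Z,W\big]=\Psi_{f_{S^-,Z,W}}(G).
\]
Consequently,
\begin{equation}\label{eq:bad}
\E\,\Delta_S(X)\le2\eta+\P(G\in\mathcal B_{Z,W}),\qquad\text{where}\quad
\mathcal B_{Z,W}=\bigcup_{w\in\{0,1\}^M}\big\{A:\Psi_{f_{w,Z,W}}(A)>2\eta\big\}.
\end{equation}
The union over $w$ allows $S^-$ to depend on $(G,D)$ in any way.

\emph{Step 2: a reference law.}
Given $(G,Z)$, the rows of $Y$ and the vectors $y_i$ are independent and Gaussian. The rows of $Y$ have the rows of $GU$ as their means, and covariance $\Lambda^2\Xi^\top\Xi/m$. Also, $y_i\sim\cN(Gv_i,\sigma^2I/m^2)$.

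Define a second law $\P_0$ for $(G,Z,W)$. It keeps the law of $(G,Z)$, but the rows of $Y$ have mean zero and the same covariance, and $y_i\sim\cN(0,I/m)$. Under $\P_0$, the matrix $G$ is independent of $(Z,W)$. By Lemma~\ref{lem:forget}, each $f_{w,Z,W}$ satisfies the hypothesis of Lemma~\ref{lem:blowup}. Therefore
\begin{equation}\label{eq:null}
\P_0(G\in\mathcal B_{Z,W})\le2^Me^{-m^2\sigma^2/8}.
\end{equation}

\emph{Step 3: change of measure.}
Let $R=d\P/d\P_0$. Let $\mathcal G$ be the event that $\|G\|_\op\le3$, $\|U\|_\op\le2\sqrt m$ and $s_{\min}(\Xi)\ge\sqrt m/4$. It depends only on $(G,Z)$, and it fails with probability at most $3e^{-m/32}$. We bound the factors of $\E_0[R^2\mid G,Z]$ on $\mathcal G$.

The factor coming from $Y$ is
\[
\exp\Big(\frac m{\Lambda^2}\big\|GU(\Xi^\top\Xi)^{-1/2}\big\|_F^2\Big)
\le\exp\Big(\frac{24^2\,ms}{\Lambda^2}\Big)\le\exp\Big(\frac{m^2\sigma^2}{16}\Big).
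\]
For $\rho\le1$, the likelihood ratio of $\cN(z,\rho^2)$ to $\cN(0,1)$ has second moment
\[
\frac{e^{z^2/(2-\rho^2)}}{\rho\sqrt{2-\rho^2}}\le\frac{e^{z^2}}\rho .
\]
We apply this to the coordinates of $\sqrt m\,y_i$, with $\rho=\sigma/\sqrt m\ge1/m$. The factor coming from $y_i$ is then at most $m^me^{m\|Gv_i\|^2}\le m^me^{9m}\le e^{2m\log m}$.

There are at most $L$ vectors $y_i$. The Cauchy--Schwarz inequality, Eq.~\eqref{eq:null} and Eq.~\eqref{eq:sigma} now give
\[
\P\big(\{G\in\mathcal B_{Z,W}\}\cap\mathcal G\big)^2
\le\exp\Big(\frac{m^2\sigma^2}{16}+2Lm\log m+M-\frac{m^2\sigma^2}8\Big)\le e^{-2m}.
\]
Substituting into Eq.~\eqref{eq:bad} proves the lemma.
\end{proof}

\subsection{Removing all early links}

There are at most $mL^2$ early links. Number them in order of appearance, and let $H_i$ be the run in which the first $i$ are replaced by background examples. Thus $H_0$ is the true run, and the last $H_i$ is the censored run.

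Consider the block that contains the $i$-th early link. Before this block, both $H_{i-1}$ and $H_i$ agree with the censored run. Condition on the secret and on the entering state $S$. The state after the block has law $K_S$ in $H_i$. In $H_{i-1}$, its law is the average of $K_S^X$ over a fresh link example $X$. After the block, the two runs follow the same transition kernels, given the secret.

Hence the joint laws of the secret and the final state in $H_{i-1}$ and $H_i$ are within total variation distance $\E\,\Delta_S(X)$. By Lemma~\ref{lem:early}, the distance between the true and the censored runs is at most
\[
mL^2\big(2\eta+4e^{-m/32}\big)=\frac{2L^2}{\sqrt m}+o(1)=o(1),
\]
where we used $L^4\log^2m\le m$.

Write $\hat\theta=(\hat\theta_0,\hat a,\hat b,\hat h)$. In the censored run, Eq.~\eqref{eq:dependence} shows that $\hat a$ is independent of the vectors $v_j$ with $L/2+1<j\le L+1$. There are at least four of these vectors, and they are independent and symmetric. So the event that $v_j^\top\hat a>0$ for all $j$ has probability at most $1/16$.

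In the true run, the same event therefore has probability at most $1/16+o(1)$. The schedule and the secret are regular with probability $1-o(1)$, so Lemma~\ref{lem:chain} completes the proof of Proposition~\ref{prop:main}. \qed

\section{$\ell_p$-perceptron}

\subsection{The margin: Proof of Lemma~\ref{lem:margin}}\label{app:margin}

Each of $\|G\|_\op$ and $\|D\|_\op$ exceeds $3$ with probability at most $e^{-m/2}$. Computing entrywise variances gives
\[
\E\|V^\top V-I\|_F^2\le\frac{(L+1)^2}m,\qquad
\E\|V^\top G^\top GV-V^\top V\|_F^2\le\frac{2(L+1)^2}m .
\]
Both bounds are $o(1)$, so the secret is regular with probability $1-o(1)$.

Fix a regular secret. Let $b^\circ$ be the minimum-norm solution of $(GV)^\top b=(2,\dots,2)$, and set
\[
a^\circ=G^\top b^\circ,\qquad\theta^\circ=(1,\ a^\circ,\ b^\circ,\ D^\top b^\circ).
\]
Then $\|b^\circ\|\le4\sqrt{L+1}\le5\sqrt L$, and $\|\theta^\circ\|^2\le1+19\cdot25L\le484L$. Moreover $v_j^\top a^\circ=(Gv_j)^\top b^\circ=2$ for all $j$.

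Except with probability $O(e^{-m/2})\le m^{-11}$, the vectors $u,\xi,\zeta,\zeta'$ have norm at most $2\sqrt m$, and $\|g\|\le2$. We use these bounds for $\|x\|$ below.
\begin{itemize}
\item For $e_0$ and the start example, $x^\top\theta^\circ=1$ and $\|x\|\le\sqrt2$.
\item For an equation example, $x^\top\theta^\circ=\tau$ and $\|x\|\le17\Lambda\sqrt m$.
\item For a link or a background example, $\|x\|\le5+4\sigma\sqrt m\le9\sigma\sqrt m$. The variable $x^\top\theta^\circ-\delta$ is centered and sub-Gaussian, with variance proxy at most
\[
(\sigma^2+1/m)\|\theta^\circ\|^2\le968\,\sigma^2L=\frac{968\,\delta^2}{300^2\log m}.
\]
Hence $x^\top\theta^\circ\ge\delta/2$, except with probability $\exp(-300^2\log m/7744)\le m^{-11}$.
\end{itemize}
In all cases, $\|x\|/(x^\top\theta^\circ)=O(L^2\sqrt{m\log m})$. Together with $\|\theta^\circ\|\le22\sqrt L$, this gives Eq.~\eqref{eq:margin}. \qed

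\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\paragraph{Parameters.}
Let $m=\lfloor(d-1)/3\rfloor$, and embed $\R^{3m+1}$ in $\R^d$ by adding zeros. Set $L=\lfloor c_2\Gamma/\sqrt{\log d}\rfloor$. The three terms in $\Gamma$ give
\[
L^3M(\log d)^{3/2}\le c_2^3\,d^2,\qquad L^4\log^2d\le c_2^4\,d,\qquad
\gamma\le\frac{c_2^{5/2}}{L^{5/2}\sqrt d\,(\log d)^{5/4}} .
\]
We first choose $c_2$ small and then $C$ large. Since $C\sqrt{\log d}\le\Gamma\le d^{1/4}$, this makes $L\ge8$ and $m$ as large as we need. It also ensures Eq.~\eqref{eq:condition} and $\gamma\le\gamma_L/(6\sqrt{\log d})$.

\paragraph{From $\ell_2$ to $\ell_p$.}
Let $O$ be an independent, uniformly distributed orthogonal $d\times d$ matrix. A coordinate of a uniform unit vector exceeds $t$ with probability at most $e^{-dt^2/2}$ \citep{ball1997}. So for each fixed $x$, we have $\|Ox\|_\infty\le6\sqrt{(\log d)/d}\,\|x\|$, except with probability $2d^{-17}\le m^{-11}$. When this bound holds,
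\[
\|Ox\|_q\,\|O\theta^\circ\|_p\le d^{1/q}\|Ox\|_\infty\cdot d^{1/p-1/2}\|\theta^\circ\|\le6\sqrt{\log d}\,\|x\|\,\|\theta^\circ\| .
\]
For a regular secret, call $x$ \emph{admissible} if $x^\top\theta^\circ\ge\gamma\|Ox\|_q\|O\theta^\circ\|_p$. By Lemma~\ref{lem:margin}, the $P_\cS$-mass of the inadmissible points has expectation at most $3m^{-11}$ over $O$.

Call $(\cS,O)$ \emph{good} if $\cS$ is regular, this mass is at most $m^{-10}$, and $e_0$ is admissible. By Markov's inequality, $(\cS,O)$ is good with probability $1-o(1)$.

\paragraph{The distribution.}
Let $\lambda=32N\eps$, which is less than $1$ because $\eps\le(3m)^{-6}$. For a good pair, draw $x$ as follows. With probability $\lambda$, draw it from $P_\cS$ conditioned on being admissible. Otherwise, set $x=e_0$. Let $P$ be the law of $Ox/\|Ox\|_q$.

Then $P$ has $\ell_p$-margin $\gamma$, with $\theta_P=O\theta^\circ/\|O\theta^\circ\|_p$. Moreover,
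\begin{equation}\label{eq:transfer}
\err_P(\hat\theta)\le\eps\quad\Longrightarrow\quad
\err_{P_\cS}(O^\top\hat\theta)\le\frac\eps\lambda+m^{-10}<\frac1{8N}.
\end{equation}

\paragraph{Reduction.}
For $c$ small enough, the assumption on $T$ gives $T\le mL/(54400\,\eps)$, that is, $\lambda T\le mLN/1700$.

From the given learner we build an $M$-bit learner for $P_\cS$. Its seed contains the original seed, the matrix $O$, and $T$ coins that show heads with probability $\lambda$. At step $t$ of the simulation, it lets $x$ be its next example if coin $t$ shows heads, and $x=e_0$ otherwise. It passes $Ox/\|Ox\|_q$ to the given learner, and finally outputs $O^\top\hat\theta$. If there are more than $mLN/17$ heads, it outputs $0$ instead. No extra memory is needed, since the coins are part of the seed.

By Markov's inequality, there are too many heads with probability at most $1/100$. For a good pair, one of the first $mLN/17$ examples is inadmissible with probability at most $mLN\cdot m^{-10}\le m^{-2}$. Outside these two events, the simulation can be coupled to coincide with a run on $P$. Proposition~\ref{prop:main} and Eq.~\eqref{eq:transfer} therefore give
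\[
\E\Big[1_{\{(\cS,O)\text{ is good}\}}\ \P\big(\err_P(\hat\theta)\le\eps\mid\cS,O\big)\Big]\le\frac1{16}+\frac1{100}+o(1).
\]
For large $m$, some good pair thus has success probability at most $1/10$. \qed

\section{Baselines: Proof of Proposition~\ref{prop:baselines}}\label{app:baselines}

Let $\tilde x$ be a nearest point to $x$ in the lattice $\frac\gamma{4\sqrt d}\mathbb Z^d$, so that $\|\tilde x-x\|\le\gamma/8$. By a volume comparison, a lattice point of norm $O(1/\gamma)$ can be stored in $O(d\log(2/\gamma))$ bits. If an online learner makes at most $k$ mistakes, its predictor at a uniformly random time has expected error at most $k/T$. So for (i) and (ii) it suffices to count mistakes.

\paragraph{(i)}
Start from $\theta=0$, and add $\tilde x$ at each mistake. An update increases $\theta_P^\top\theta$ by at least $3\gamma/4$, and it satisfies $\|\theta+\tilde x\|^2\le\|\theta\|^2+\frac\gamma2\|\theta\|+4$. By induction, after $k$ mistakes,
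\[
3k\gamma/4\le\|\theta\|\le k\gamma/4+2\sqrt k .
\]
Hence $k\le16/\gamma^2$ and $\|\theta\|\le12/\gamma$.

\paragraph{(ii)}
Start from the unit ball, and predict with the centroid $\bar\theta$ of the current body. At a mistake, store $\tilde x$ and keep the part of the body where $\tilde x^\top\theta\ge\tilde x^\top\bar\theta$. The stored points determine the body.

At a mistake we have $\tilde x^\top\bar\theta\le\gamma/8$, whereas $\tilde x^\top\theta\ge\gamma/4$ on the ball with center $\theta_P/2$ and radius $\gamma/8$. So this ball is never cut. Each cut through the centroid keeps at most a fraction $1-1/e$ of the volume \citep{grunbaum1960}. There are therefore at most $3d\log(8/\gamma)$ mistakes.

\paragraph{(iii)}
The minimum-norm solution for $T+1$ examples is a nonnegative combination of active examples. By Carath\'eodory's theorem, at most $d$ of them are needed. Removing any other example leaves the solution unchanged. So at most $d$ of the $T+1$ leave-one-out solutions violate the omitted constraint, and the claim follows by exchangeability.

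\paragraph{Lower bound.}
Let $k=\lfloor\min\{d,\gamma^{-2}\}\rfloor$, and give independent random signs to the first $k$ coordinate vectors. Put mass $1-8\eps$ on the first, and mass $8\eps/(k-1)$ on each of the others. The margin is $k^{-1/2}\ge\gamma$.

Suppose that $T\le(k-1)/(32\eps)$. By Chebyshev's inequality, with probability $1-O(1/k)$, at least half of the light points are never seen, and the output is wrong on more than a third of the unseen ones. Its error then exceeds $8\eps/6>\eps$. \qed

\end{document}
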